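\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\smallskip\noindent\textit{Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Can oscillation survive in networks stabilized by distributed delays?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Gamma distributed delays can keep an inhibitory network linearly stable up to very large gains.
For the macroscopic rate equation with an error function or hyperbolic tangent response, we determine the order of the gain up to which the stationary state attracts every solution, whatever the constant stimulus.
For a shape factor $1<\kappa<2$ and a long mean delay $T$, this gain is of order $T^{\min\{\kappa,1/(\kappa-1)\}}$, whereas linear stability extends to $T^{\kappa}$. The two separate when $\kappa$ exceeds the golden ratio.
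For $\kappa<1$, where the stability is perfect, a small added lag $\ell$ limits the gain to order $\ell^{-1}\ln(1/\ell)$, whereas linear stability extends to $\ell^{-1-\kappa}$.
In both gaps, a strongly biased network has a slow periodic solution besides its stable stationary state.
Both laws follow from a criterion on the positive real axis of the transfer function.
\end{abstract}

\maketitle

A neural circuit that recovers from every small disturbance may still be thrown into a lasting rhythm by a large one.
A mechanism that is to protect the brain from collective oscillation has to withstand both.
Does the dispersion of transmission delays give that much protection?

Its stabilizing effect is well established in linear theory~\cite{macdonald,eurich,campbell,bernard}.
Omi and Shinomoto~\cite{omi} showed that an inhibitory network with gamma distributed delays of shape $\kappa\le1$ is linearly stable at every gain.
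For $1<\kappa\le2$, the stability that is lost at intermediate mean delays returns at long ones.
They found no coexisting orbit in the linearly stable region; their reported simulations have $\kappa=1$ or $2$ and zero stimulus.
They also argued that a small lag, which destroys the perfect stability, produces only a fast oscillation of small amplitude.

Nonlinear theory offers evidence on both sides.
For Wright's equation, which has a single delay, linear stability implies global stability~\cite{vandenberg}, and nearly sharp global criteria hold for related scalar equations~\cite{liz}.
The frequency criteria of control theory~\cite{zames,cho} accept distributed delays, but they involve the largest slope of the response, which in a sparsely active network far exceeds the slope at the stationary state.
Oscillations hidden behind a stable equilibrium occur in specially constructed feedback systems~\cite{fitts,leonov} and, as shown recently, in a network of three neurons~\cite{sabau}.
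We know of no earlier determination of the global boundary for the equation of Ref.~\cite{omi}.

Here we find the order of that boundary for every $\kappa$, both for long mean delays and for small lags.
Linear theory overestimates it by an unbounded factor exactly when $(1+\sqrt5)/2<\kappa<2$ in the first limit, and exactly when $\kappa<1$ in the second.
The failure is caused by a slow train of bursts.

\bigskip

We study the macroscopic equation of Ref.~\cite{omi}, including a lag $\ell\ge0$:
\begin{equation}
\tau\frac{dX}{dt}=-X+F(I),\qquad
I(t)=W\int_0^\infty g(s)X(t-\ell-s)\,ds+S .
\label{eq:macro}
\end{equation}
The coupling is inhibitory, $W<0$, and $g$ is the gamma density of shape $\kappa$ and mean $T$.
We call $F$ \emph{admissible} if it is bounded and has a positive log-concave derivative.
The error function $F(I)=\sqrt{2/\pi}\int_0^Ie^{-x^2/2}dx$ and $\tanh I$ are admissible.

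The unique stationary input solves $I_0=WF(I_0)+S$.
Its \emph{gain} is $\beta=|W|F'(I_0)$, the modulus of the slope denoted by $\beta$ in Ref.~\cite{omi}.
Every pair $\beta>0$, $I_0\in\mathbb R$ comes from exactly one pair $W,S$.
Let $\beta_L$ be the gain at which linear stability is lost.
Let $\beta_G\le\beta_L$ be the supremum of the numbers $B$ such that, for all $W,S$ with $\beta\le B$, the stationary state is linearly stable and attracts every solution with a bounded continuous history.

We say that there is a \emph{hidden oscillation} if the stationary state is linearly stable, and yet there are a nonconstant periodic solution and a nonempty open set of histories whose solutions do not converge.
Openness refers to the supremum norm of the past drive $\tau X'+X$, taken with values in the closed range of $F$.
We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds both ways.

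\head{Theorem 1 (reentrant stability).}
\textit{Let $F$ be the error function or $\tanh$, and let $\ell=0$. If $\kappa\le1$, then $\beta_G=\beta_L=\infty$. For fixed $\kappa>1$, the orders as $T/\tau\to\infty$ are}
\[
\begin{array}{c|ccc}
 & 1<\kappa<2 & \ \kappa=2\ & \ \kappa>2\ \\ \hline
\beta_L & (T/\tau)^{\kappa} & T/\tau & 1\\
\beta_G & \ (T/\tau)^{\min\{\kappa,\,1/(\kappa-1)\}}\ & T/\tau & 1
\end{array}
\]
\textit{If $(1+\sqrt5)/2<\kappa<2$, there is a constant $C$ such that, for large $T/\tau$, a hidden oscillation of period at least $T/\kappa$ exists whenever $C(T/\tau)^{1/(\kappa-1)}\le\beta<\beta_L$ and $I_0$ is sufficiently negative, depending on $\beta$.}

\head{Theorem 2 (perfect stability under a lag).}
\textit{Let $F$ be the error function or $\tanh$, and fix $\kappa,T,\tau$. The orders as $\ell\to0$ are}
\[
\begin{array}{c|ccc}
 & \kappa<1 & \ \kappa=1\ & \ \kappa>1\ \\ \hline
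\beta_L & (\tau/\ell)^{1+\kappa} & \tau/\ell & 1\\
\beta_G & \ (\tau/\ell)\ln(\tau/\ell)\ & \tau/\ell & 1
\end{array}
\]
\textit{If $\kappa<1$, then for every $\eta>0$ and all small $\ell$,}
\begin{equation}
(1-\eta)(1-\kappa)\frac{\tau}{\ell}\ln\frac{\tau}{\ell}
\;\le\;\beta_G\;\le\;
(1+\eta)(1-\kappa)\frac{\max\{\tau,T/\kappa\}}{\ell}\ln\frac{\tau}{\ell}.
\label{eq:lag}
\end{equation}
\textit{For every $\beta$ between the right side and $\beta_L$, a hidden oscillation of period at least $\tau$ exists if $I_0$ is sufficiently negative, depending on $\beta$.}

\medskip
For $T\le\kappa\tau$, Eq.~(\ref{eq:lag}) gives the exact leading term.
In both theorems the lower bounds on $\beta_G$ hold for all admissible $F$, with constants independent of $F$.
For the error function, the bias required is only $I_0\le-C\sqrt{\ln\beta}$.

\bigskip

We begin by reducing the two limits to one problem.
Time translates of any solution of Eq.~(\ref{eq:macro}) accumulate, locally uniformly, on bounded solutions defined for all real times, which we call \emph{entire}.
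To prove convergence it suffices to show that every entire solution is stationary.
An entire solution satisfies $I=S+W\,k*F(I)$, where the probability density $k$ has the Laplace transform
$\hat k(\lambda)=e^{-\ell\lambda}(1+\tau\lambda)^{-1}(1+T\lambda/\kappa)^{-\kappa}$.

Reflecting $I$ and $F$ if necessary, we may assume that $I_0$ lies at or to the left of a maximum of $F'$.
The function $\Phi=F-F(-\infty)$ is log-concave, being the integral of a log-concave density.
Put
\[
m(I)=\frac{\Phi'(I)}{\Phi(I)},\qquad y=m(I_0)(I-I_0),\qquad w(y)=\beta\,\frac{\Phi(I)}{\Phi(I_0)} .
\]
The equation becomes
\begin{equation}
y=\beta-k*u=-k*f,\qquad u(t)=w(y(t)),\qquad f=u-\beta .
\label{eq:normal}
\end{equation}
The function $w$ is positive, increasing, bounded, Lipschitz and log-concave, with $w'=|W|F'(I)$ and $w(0)=w'(0)=\beta$.
Consequently
\begin{equation}
w(y)\le\beta e^{y},\qquad w'\le\beta\ \ (y\le0),\qquad w'\le w\ \ (y\ge0).
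\label{eq:w}
\end{equation}
For an entire solution, $H=\sup y$ lies in $[0,\beta]$, because $y<0$ everywhere would give $f<0$ and hence $y>0$.
By Eq.~(\ref{eq:w}), $w'\le w(H)$ on $(-\infty,H]$.
For $\beta\le1/2$ this slope is less than one, and taking suprema in Eq.~(\ref{eq:normal}) gives $y\equiv0$.
Thus $\beta_G\ge1/2$ in all cases.

We treat the family of loops
\begin{equation}
\hat k(\lambda)=\frac{1}{(1+\lambda)(1+b\lambda)^{\alpha}}\cdot
\frac{e^{-\varepsilon d\lambda}}{(1+\varepsilon\lambda)^{n}},\qquad\varepsilon\to0,
\label{eq:loop}
\end{equation}
where $0<\alpha\le1$, $b>0$, $d,n\ge0$, and either $d>0$ or $n>1-\alpha$.
We write $p=1+\alpha$. Constants may depend on $\alpha,b,d,n$.
Theorem 1 with $1<\kappa\le2$ is the case $(\alpha,b,d,n)=(\kappa-1,1,0,1)$, $\varepsilon=\kappa\tau/T$, in the time unit $T/\kappa$.
Theorem 2 with $\kappa\le1$ is the case $(\kappa,T/(\kappa\tau),1,0)$, $\varepsilon=\ell/\tau$, in the time unit $\tau$.

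Let $G$ be the density with transform $(1+b\lambda)^{-\alpha}$.
Let $\rho$ be the law of $\varepsilon\Theta$, where $\Theta-d$ is a gamma variable of shape $n$ and unit scale (zero if $n=0$).
With all kernels supported on $t\ge0$, put $k_0=e^{-t}*G$ and $j=\rho*G$.
Then $k=\rho*k_0$ and $k'+k=j$, so $e^tk(t)$ is nondecreasing.
Since $k_0(t)\asymp t^\alpha$ on $(0,1]$, we have for $0<s\le1$
\begin{equation}
\int_0^sk\lesssim s^{p},\qquad
k(\varepsilon d+s)\gtrsim s^\alpha\Pr\Big(\Theta-d\le\frac{s}{2\varepsilon}\Big)
\gtrsim s^\alpha\Big(1+\frac{\varepsilon}{s}\Big)^{-n}.
\label{eq:k}
\end{equation}

The linear boundary is found as in Ref.~\cite{omi}.
The modulus of $\hat k(i\omega)$ decreases and its phase lag $\theta(\omega)$ increases.
Hence $\beta_L=1/|\hat k(i\omega_c)|$, where $\theta(\omega_c)=\pi$.
For the loop (\ref{eq:loop}),
\[
\theta(\omega)=\arctan\omega+\alpha\arctan b\omega+n\arctan\varepsilon\omega+d\varepsilon\omega .
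\]
If $\alpha<1$, then $\varepsilon\omega_c$ tends to the positive root of $n\arctan x+dx=(1-\alpha)\pi/2$.
If $\alpha=1$, then $\omega_c\asymp\varepsilon^{-1/2}$.
Therefore
\begin{equation}
\beta_L\asymp\varepsilon^{-p}\quad(\alpha<1),\qquad
\beta_L\asymp\varepsilon^{-1}\quad(\alpha=1).
\label{eq:linear}
\end{equation}
(The arXiv version of Ref.~\cite{omi} prints the exponent $\kappa/2$ for $1<\kappa<2$; its characteristic equation gives $\kappa$.)

\bigskip

What does the linear calculation miss?
The following picture is heuristic, and is not used in the proofs.
After a long silence, $y$ climbs back at a speed $V$ of order $\beta$, and the activity $u$ grows like $e^{Vt}$.
The feedback $k*u\approx\hat k(V)u$ becomes effective only when $u\approx1/\hat k(V)$.
By then the burst has a mass $\int u\,dt\approx1/(V\hat k(V))$.
A mass of order $\beta$ is enough to produce the next long silence.
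This suggests the threshold $\beta_R$, defined as the largest root of
\begin{equation}
\beta^2\,\hat k(\beta)=1,
\label{eq:real}
\end{equation}
in which $\hat k$ is evaluated on the real axis.
For $\alpha<1$, inserting Eq.~(\ref{eq:loop}) gives
\begin{equation}
\beta_R\asymp\varepsilon^{-n/(n+\alpha-1)}\quad(d=0),\qquad
\beta_R\sim\frac{1-\alpha}{d\varepsilon}\ln\frac1\varepsilon\quad(d>0).
\label{eq:betaR}
\end{equation}
The next theorem says that these two thresholds together determine the global boundary.

\head{Theorem 3.}
\textit{For the loop (\ref{eq:loop}) with $\alpha<1$, and $F$ the error function or $\tanh$,}
\[
\beta_G\asymp\min\{\beta_L,\beta_R\}\qquad(\varepsilon\to0).
\]
\textit{If $d>0$, then $1\le\liminf\beta_G/\beta_R\le\limsup\beta_G/\beta_R\le\max\{1,b\}$.
The lower bounds hold uniformly over all admissible $F$.}

\bigskip

We first dispose of solutions that meet only moderate slopes.
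The following lemma is the off-axis circle criterion~\cite{cho}, proved with a Zames--Falb multiplier~\cite{zames}.
We include the argument because we need it for entire solutions.

\head{Lemma 4.}
\textit{Let $k$ have an exponential tail, and suppose that $\mathrm{Re}[e^{i\vartheta}(\hat k(i\omega)+1/B)]>0$ for some $B>0$, some $0<\vartheta<\pi/2$, and all $\omega\ge0$.
An entire solution with $w'\le B$ on $(-\infty,H]$ vanishes.}

\pf
Let $M(\lambda)=[(\xi+\lambda)/(1+\xi\lambda)]^{2\vartheta/\pi}$ with $0<\xi<1$.
This is a bounded Bernstein function, so $M(\lambda)=M(0)+\int(1-e^{-\lambda h})\mu(dh)$ for a finite positive measure $\mu$~\cite{schilling}.
For $\omega>0$ the argument of $M(i\omega)$ lies in $[0,\vartheta]$, and it tends to $\vartheta$ locally uniformly as $\xi\to0$.
Near $\omega=0$ and $\omega=\infty$, $\hat k+1/B$ is close to a positive number.
For small $\xi$ we therefore have $\inf_\omega\mathrm{Re}[M(\hat k+1/B)]>0$.

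Let $\chi$ be the indicator of $[-N,N]$.
Both $f_N=\chi f$ and $v=\chi(y-f/B)$ are nondecreasing functions of $\chi y$ that vanish at zero.
Hence $\int f_Nv\ge0$, and the rearrangement inequality gives $\int f_N(t)v(t-h)dt\le\int f_Nv$.
Thus $\int f_N\,M(d/dt)v\ge0$.
Now $v=-(k*f_N+f_N/B)+e_N$, where $e_N=k*(\chi f)-\chi\,(k*f)$.
Plancherel's theorem yields $\|f_N\|_2\le C\|e_N\|_2$.
The right side is bounded in $N$, since $k$ has an exponential tail.
So $f\in L^2$. Then $e_N\to0$ in $L^2$, and $f=0$.
\eop

For the loop (\ref{eq:loop}) with $\alpha<1$, take $\vartheta=p\pi/4$.
Then $\mathrm{Re}[e^{i\vartheta}\hat k]\ge0$ as long as $(n+d)\varepsilon\omega\le(1-\alpha)\pi/4$, and $|\hat k|\lesssim\varepsilon^p$ at higher frequencies.
Hence there is $c_1>0$ such that
\begin{equation}
w(H)\le c_1\varepsilon^{-p}\quad\Longrightarrow\quad y\equiv0 .
\label{eq:circle}
\end{equation}

The lemma also accounts for the simulations of Ref.~\cite{omi}.
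\emph{If $\ell=0$ and $B=|W|\sup F'<\beta_L$, every solution converges.}
This covers all $W<0$ and $S$ when $\kappa\le1$.
It also covers the whole linearly stable region when $S=0$ and $F$ is the error function or $\tanh$.

To see this, write $\hat k=(1+\lambda)^{-\kappa}(1+\varepsilon\lambda)^{-1}$, with any $\varepsilon>0$, and put $Y(\omega)=\mathrm{Re}[e^{i\vartheta}\hat k(i\omega)]$.
If $\kappa\le1$, then $\theta<\pi$, so $Y\ge-|\hat k|\cos\vartheta$.
For $\vartheta$ near $\pi/2$, $Y$ can be negative only where $|\hat k|<1/B$, and the lemma applies.

If $\kappa>1$, we use the clockwise turning of the Nyquist curve, as in Ref.~\cite{tesi}.
We have $d\hat k(i\omega)/d\omega=-i\hat k\Sigma$, where $\Sigma=\kappa/(1+i\omega)+\varepsilon/(1+i\varepsilon\omega)$.
The argument of this derivative is
\[
-\frac\pi2-(\kappa+1)\arctan\omega-2\arctan\varepsilon\omega+\arctan\gamma\omega,
\qquad\gamma=\frac{(\kappa+1)\varepsilon}{\kappa+\varepsilon}.
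\]
It decreases, because $\gamma$ lies in $[\varepsilon,2\varepsilon]$ or in $[1,\kappa+1]$.
Take $\vartheta=-\arg\Sigma(\omega_c)$.
Then $Y$ rises from $\cos\vartheta$, falls until $\omega_c$, and rises again at least as long as $\theta\le\pi+\vartheta$.
If $\theta$ reaches $\pi+\vartheta$, then $Y=-|\hat k|$ there, and $Y$ cannot fall below this value later, since $|\hat k|$ decreases.
So $Y\ge Y(\omega_c)=-\cos\vartheta/\beta_L$, and the lemma applies again.

\bigskip

Next we construct the bursts, by a return map in the manner of Jones~\cite{jones}.
Pulsating solutions of other strongly nonlinear delay equations are discussed in Ref.~\cite{erneux}.
The construction does not require gamma distributions.
A history is now a measurable function $u$ on $(-\infty,0]$ with values in $[0,\sup w]$, and it is continued to $t>0$ by Eq.~(\ref{eq:normal}).

\head{Proposition 5.}
\textit{Let $k=e^{-t}*j$ for any probability density $j$.
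Suppose that $k(1)\ge k_*>0$ and that $k'\le-ak$ on $[L,\infty)$, where $0<a\le1\le L$.
For $0<\eta<1$ there are $K,c>0$, depending only on $a,L,k_*,\eta$, with the following property. If}
\begin{equation}
\beta\ge1/c,\qquad \beta^2\hat k\big((1-\eta)a\beta\big)\le c,\qquad
(\ln w)'\big(2\ln(K\beta)\big)\ge1-\eta/2,
\label{eq:burst}
\end{equation}
\textit{then for a nonempty open set of histories $u$ alternates forever between values at least $K\beta^2$ and values at most $\beta e^{-\beta}$.
There is also a periodic solution of this kind, with least period at least $L$.}

\pf
Put $x=k*u=\beta-y$, $t_0=4/a$ and $K=3e^{t_0+L+1}/k_*$.
Note that $k(t)\ge k_*e^{1-t}$ for $t\ge1$.
By Eq.~(\ref{eq:burst}) and log-concavity, $w(y_1)=K\beta^2$ for some $y_1\in[\ln(K\beta),2\ln(K\beta)]$, and $(\ln w)'\ge1-\eta/2$ on $(-\infty,y_1]$.

Let $\mathcal K$ be the set of histories with $u\le1$ on $[-L,0]$ and $x(0)=2\beta$.
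We have $k'+ak\le j$ everywhere and $k'+ak\le0$ beyond $L$.
For a history in $\mathcal K$ and $t\ge0$, it follows that
\begin{equation}
y'(t)\ge a(\beta-y(t))-1-\int_0^tj(r)u(t-r)\,dr .
\label{eq:climb}
\end{equation}
Let $v=(1-\eta/2)a\beta$ and $\lambda=(1-\eta)a\beta$.
Initially $y=-\beta$ and $y'>v$.
As long as $y'\ge v$ and $y\le y_1$, we have $u(t-r)\le K\beta^2e^{-\lambda r}$ for $0\le r\le t$.
Since $\hat j(\lambda)=(1+\lambda)\hat k(\lambda)$, Eq.~(\ref{eq:climb}) then gives
\[
y'\ge a\beta-2\ln(K\beta)-1-Kc(1+\beta)>v
\]
for small $c$.
Hence $y$ reaches $y_1$ at a time $t_1\le(\beta+y_1)/v\le t_0$.

We also have $y'=\beta-y-j*u\le\beta-y$.
So $y\ge y_1-1\ge0$ on $[t_1-1/\beta,t_1]$, and there $u\ge K\beta^2/e$ by Eq.~(\ref{eq:w}).
This burst has mass at least $K\beta/e$, and it forces $x\ge3\beta$ on $[t_0+1,t_0+1+L]$.

While $x\ge2\beta$ we have $u\le\beta e^{-\beta}<1$, so $x$ cannot remain above $2\beta$ forever.
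Let $t_*$ be the first time after $t_0+1$ at which $x=2\beta$.
The history $u(t_*+\cdot)$ belongs to $\mathcal K$, and the cycle repeats.

Every history with $\sup_{[-L,0]}u<1$ and $x(0)>2\beta$ enters $\mathcal K$ in the same way.
These histories form an open set, which contains $K\beta^2$ times the indicator of $[-L-1,-L)$.
A smaller multiple of that indicator lies in $\mathcal K$.

The set $\mathcal K$ is convex, and it is compact and metrizable in the weak-$*$ topology of $L^\infty$.
Weak-$*$ convergence of histories implies locally uniform convergence of $x$ on $t\ge0$, by Gronwall's inequality.
The crossing at $t_*$ is transversal by Eq.~(\ref{eq:climb}), so $t_*$ is continuous on $\mathcal K$.
As translation is continuous in $L^1$, the map $u\mapsto u(t_*+\cdot)$ is weak-$*$ continuous.
The Schauder--Tychonoff theorem gives a fixed point, which is a periodic solution.
It has a burst and a silent interval of length $L$, so its least period is at least $L$.
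\eop

The loop (\ref{eq:loop}) meets the hypotheses on $k$ for every $a<\min\{1,1/b\}$, with $L$ and $k_*$ independent of small $\varepsilon$.
Indeed, Eq.~(\ref{eq:k}) provides $k_*$.
Since $e^{t/b}G(t)$ is nonincreasing, $k_0(t)/G(t)\ge\int_0^te^{(1/b-1)s}ds$.
For $a<a'<\min\{1,1/b\}$ we thus have $G\le(1-a')k_0$ beyond some $L_0\ge1$.
Convolving with $\rho$ gives, for $t\ge L=2L_0$,
\[
j(t)\le(1-a')k(t)+\sup_{s\ge t/2}\rho(s),
\]
where $\rho(s)$ is the density of $\rho$ on $s\ge1$.
As $\varepsilon\to0$, the last term is $o(e^{-t})$ uniformly in $t\ge L$, so it is at most $(a'-a)k(t)$.
Hence $k'=j-k\le-ak$.

The last condition in Eq.~(\ref{eq:burst}) holds for a strong bias, because
\[
(\ln w)'(y)=\frac{m(I_0+y/m(I_0))}{m(I_0)}\longrightarrow1\qquad(I_0\to-\infty).
\]
For $\tanh$ this follows from $m(I)\to2$.
For the error function it follows from $|I|\le m(I)\le|I|+1/|I|$ for $I<0$, which also shows that $I_0\le-C\sqrt{\ln\beta}$ suffices.

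\bigskip

Could some other oscillation appear at a much smaller gain?
It might be irregular, or have a time scale anywhere between $\varepsilon$ and $1$.
The next proposition excludes all such possibilities.
Put
\[
E(x)=(1+dx)^2e^{dx}(1+x)^n .
\]

\head{Proposition 6.}
\textit{For the loop (\ref{eq:loop}) with $\alpha<1$, there is $c>0$, independent of the admissible $F$, such that every entire solution vanishes if $\beta\le c\,\varepsilon^{-p}$ and, in addition, either $\varepsilon\beta\le1$ or $E(\varepsilon\beta)\le c\,\beta^{1-\alpha}$.}

\medskip
The proof rests on a maximum principle for the fractional stage $G$.
For bounded Lipschitz $\phi$ we have $\Lambda(G*\phi)=\phi$, where
\begin{equation}
\Lambda\psi(t)=\psi(t)+\int_0^\infty[\psi(t)-\psi(t-h)]\,\nu(h)\,dh,\qquad
\nu(h)=\frac{\alpha b^\alpha e^{-h/b}}{\Gamma(1-\alpha)\,h^{p}} ,
\label{eq:marchaud}
\end{equation}
because $\Lambda$ has the symbol $(1+b\lambda)^\alpha$.
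Suppose that $-G*\phi\le D$ on $(-\infty,t_0]$, with $D\ge0$. Then
\begin{equation}
-G*\phi\le D-G*(\phi\,\mathbf 1_{>t_0})\qquad\text{on }\mathbb R .
\label{eq:max}
\end{equation}
Indeed, $\psi=-G*(\phi\,\mathbf 1_{\le t_0})$ is continuous and tends to zero at $+\infty$.
For $t>t_0$ it is smooth and satisfies $\Lambda\psi=0$, as one sees by mollifying.
If $\psi$ exceeded $D$, it would have a positive global maximum at some $t>t_0$, where $\Lambda\psi>0$.

\smallskip\noindent\textit{Proof of Proposition 6.}
Suppose that $y\not\equiv0$ is entire, and define
\[
Q=e^{-t}*f,\qquad z=-G*Q,\qquad\sigma=z'+z=-G*f,\qquad\text{so that }y=\rho*z .
\]
The locally uniform limits of translates of $y$ form a compact set of entire solutions.
All suprema below are taken over this set, and all estimates hold for each of its members.
In particular, any one supremum or infimum may be assumed to be attained at $t=0$.
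Define the scales
\[
R=\sup|z|,\qquad A=\min\{\beta,R\},\qquad P=(A/\beta)^{1/p}\le1 .
\]
We shall choose a small $\eta$, then a small $\delta$, then a small $\delta'$, then a large $A_0$, and finally a small $c$.
Constants implied by $\lesssim$ do not depend on these choices.

We have $H\le A$.
If $A<A_0$, then $w(H)\le e^{A_0}\beta$, and Eq.~(\ref{eq:circle}) gives a contradiction.
So $A\ge A_0$, and therefore $\varepsilon/P\le c^{1/p}$.

\smallskip
\textit{Step 1: the speed of ascent.}
We claim that, for a constant $C_0\ge1$,
\begin{equation}
\sigma\le V:=\min\{\beta,\,C_0\beta P^\alpha\}.
\label{eq:V}
\end{equation}
The bound $\sigma\le\beta$ follows from $f\ge-\beta$, and it settles the case $P=1$.
Let $P<1$, so that $R=\beta P^p$, and let $\sigma$ have a positive maximum at $t=0$.
Since $\Lambda\sigma=-f\le\beta$, Eq.~(\ref{eq:marchaud}) gives
$\int_0^P[\sigma(0)-\sigma(-h)]dh\le\beta/\nu(P)\lesssim\beta P^p$.
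Also $\int_{-P}^0\sigma\le3R$.
Hence $\sigma(0)\lesssim\beta P^\alpha$, as claimed.

Note that $A\le VP\le C_0A$.
Since $y'+y=\rho*\sigma\le V$, the positive part $y_+$ rises at a speed of at most $V$.
At a \emph{peak}, by which we mean $y(0)=H$, we thus have
\begin{equation}
\max\{u(-r),\beta\}\ge w\big((H-Vr)_+\big)\ge w(H)e^{-Vr}\qquad(r\ge0).
\label{eq:peak}
\end{equation}

Apply Eq.~(\ref{eq:max}) with $\phi=f$, $D=V$ and $t_0=t-h$, convolve with $\rho$, and integrate the resulting bound on $y'+y$.
This gives $y(t)\le e^{-h}y(t-h)+Vh-\int_0^hk(r)f(t-r)dr$.
For $h\le P$, Eq.~(\ref{eq:k}) gives $\beta\int_0^hk\lesssim Vh$.
Hence, with a constant $C_1\ge1$,
\begin{equation}
\int_0^hk(r)u(t-r)\,dr\le H-y(t)+C_1Vh\qquad(0<h\le P,\ t\in\mathbb R).
\label{eq:turn}
\end{equation}

\smallskip
\textit{Step 2: the overshoot is small.}
Suppose that $H\ge\delta'A$, and take $h=\delta'A/(2V)\asymp\delta'P$.
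At a peak, $y\ge H/2$ on $[-h,0]$, so log-concavity gives $u\ge\sqrt{\beta w(H)}$ there.
For small $c$ we have $\varepsilon\ll h$, and $\int_0^hk\gtrsim h^p$.
Equation~(\ref{eq:turn}) yields $\sqrt{\beta w(H)}\lesssim Vh^{-\alpha}\lesssim\beta\,\delta'^{-\alpha}$.
For small $c$, Eq.~(\ref{eq:circle}) again gives a contradiction. Therefore $H<\delta'A$.

From $z'+z\le V$ we get $z(t-s)\ge z(t)-V(e^s-1)$ whenever $z(t)\ge0$ and $s\ge0$.
Averaging over $s=\varepsilon\Theta$ shows that $z(t)\le y(t)+C\varepsilon V$ at such times.
For small $c$, then,
\begin{equation}
z\le2\delta'A .
\label{eq:Z}
\end{equation}

\smallskip
\textit{Step 3: a burst has little mass.}
We show that every interval $J$ of length $\delta P$ satisfies
\begin{equation}
\int_Ju\lesssim\delta^{1-\alpha}\beta P+V^\alpha E(\varepsilon V).
\label{eq:mass}
\end{equation}
Let $r_0=\varepsilon d+1/V$, which is less than $\delta P$ for large $A_0$ and small $c$.
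Let $\tilde k(r)=e^rk(r)$ and
\[
m_0=eC_1V\left[\frac{r_0}{\tilde k(r_0)}+\int_{r_0}^{\delta P}\frac{ds}{\tilde k(s)}\right].
\]
Since $\tilde k$ is nondecreasing, the bracket does not increase when $r_0$ is replaced by any $r\in[r_0,\delta P]$.
In particular, $m_0\tilde k(r)\ge eVr$ for such $r$.

By Eq.~(\ref{eq:turn}), the function $q(h)=\int_0^h\tilde k(s)u(t-s)ds$ is at most $e(H-y(t)+C_1Vh)$.
Integrating $dq/\tilde k$ by parts and inserting this bound, we obtain
\begin{equation}
\int_r^{\delta P}u(t-s)\,ds\le\frac{e\,(H-y(t))}{\tilde k(r)}+m_0\qquad(r_0\le r\le\delta P).
\label{eq:back}
\end{equation}
At a peak, Eqs.~(\ref{eq:back}) and (\ref{eq:peak}) give
\[
\int_{r_0}^{\delta P}w(H-Vr)\,dr\le m_0+\delta\beta P .
\]

Now suppose that the mass accumulated from the start of $J$ reaches $2m_0$ at a time $t_1$.
For $t=t_1+r\in J$ with $r\ge r_0$, the left side of Eq.~(\ref{eq:back}) is at least $2m_0$.
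Hence $H-y(t)\ge m_0\tilde k(r)/e\ge Vr$, and so $u(t_1+r)\le w(H-Vr)$.
Whether or not such a $t_1$ exists, we conclude that
\[
\int_Ju\le3m_0+r_0w(H)+\delta\beta P .
\]

It remains to estimate $r_0w(H)$ and $m_0$.
At a peak, Eqs.~(\ref{eq:peak}) and (\ref{eq:turn}) give $w(H)e^{-Vr_0}\int_0^{r_0}k\lesssim Vr_0$.
By Eq.~(\ref{eq:k}), $\int_0^{r_0}k\gtrsim V^{-p}(1+\varepsilon V)^{-n}$.
Thus $r_0w(H)\lesssim V^\alpha E(\varepsilon V)$.
Equation~(\ref{eq:k}) also gives $Vr_0/\tilde k(r_0)\lesssim V^\alpha E(\varepsilon V)$, and
\[
V\int_{r_0}^{\delta P}\frac{ds}{\tilde k(s)}
\lesssim V(\delta P)^{1-\alpha}+V^\alpha(\varepsilon V)^n\int_1^{\max\{1,\varepsilon V\}}\frac{ds}{s^{\alpha+n}} .
\]
The first term is $\lesssim\delta^{1-\alpha}\beta P$.
The last integral is bounded if $d=0$, since then $\alpha+n>1$, and it is $\lesssim1+d\varepsilon V$ if $d>0$.
This proves Eq.~(\ref{eq:mass}).

\smallskip
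\textit{Step 4: only the two extreme time scales matter.}
By Eq.~(\ref{eq:V}), $P\gtrsim(V/\beta)^{1/\alpha}$. Therefore
\[
\frac{V^\alpha E(\varepsilon V)}{\beta P}\lesssim
\Psi(V):=V^{\alpha-1/\alpha}\beta^{1/\alpha-1}E(\varepsilon V).
\]
The speed $V$ lies between $V_0=\beta^{1/p}A_0^{\alpha/p}$ and $\beta$.
The function $\ln\Psi$ is convex in $\ln V$, so $\Psi(V)$ is at most the larger of
\[
\Psi(V_0)=A_0^{\alpha-1}E(\varepsilon V_0),\qquad
\Psi(\beta)=\beta^{\alpha-1}E(\varepsilon\beta).
\]
The hypothesis $\beta\le c\varepsilon^{-p}$ gives $\varepsilon V_0\le1$ for small $c$, so $\Psi(V_0)\le E(1)A_0^{\alpha-1}$.
The other hypothesis, together with $\beta\ge A_0$, gives $\Psi(\beta)\le\max\{E(1)A_0^{\alpha-1},c\}$.
Our choice of $\delta$, $A_0$ and $c$ thus turns Eq.~(\ref{eq:mass}) into
\begin{equation}
\int_Ju<\eta\beta P\qquad(|J|=\delta P).
\label{eq:small}
\end{equation}

\smallskip
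\textit{Step 5: small bursts do not accumulate.}
We claim that $Q\le2\eta\beta P$.
Suppose that $Q(t_1)>2\eta\beta P$, and let $t_0$ be the last earlier time at which $Q=\eta\beta P$.
Such a time exists, since $Q>0$ on all of $(-\infty,t_1]$ would make $z$, $y$, $f$, and hence $Q$, negative there.

Apply Eq.~(\ref{eq:max}) with $\phi=Q$ and $D=2\delta'A$, and convolve with $\rho$.
For $t_0+\delta P\le t\le t_1$ this gives
\[
y(t)\le2\delta'A-\eta\beta P\,\Pr(\varepsilon\Theta\le\delta P/2)\int_0^{\delta P/2}G .
\]
For small $c$ the subtracted term is $\gtrsim\eta\delta^\alpha A$.
With $\delta'$ small, it follows that $y<0$ and $f<0$ at these times.
On $[t_0,t_1]$ we have $Q'=f-Q\le f$.
Equation~(\ref{eq:small}) now gives $Q(t_1)<2\eta\beta P$, a contradiction.

\smallskip
\textit{Step 6: the deepest trough cannot be reached.}
By Eq.~(\ref{eq:Z}), $\inf z=-R$, and we may take $z(0)=-R$.
Since $Q=-\Lambda z$,
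\[
Q(0)=R+\int_0^\infty[z(-h)+R]\,\nu(h)\,dh>0 .
\]
Step 5 therefore gives $\int_0^P[z(-h)+R]dh\lesssim\eta\beta P^{1+p}\le\eta RP$.

On the other hand, $z'\le V+R\lesssim R/P$.
If $z>-R/2$ at some point of $[-P/2,0]$, then $z\ge-3R/4$ on a preceding subinterval of $[-P,0]$ of length $\gtrsim P$.
For small $\eta$ this is incompatible with the integral bound.
Hence $z\le-R/2$ on $[-P/2,0]$.

As $\varepsilon\ll P$, we get $y\le-R/4\le-1$ on $[-P/4,0]$, where consequently $f\le-\beta/2$.
Then
\[
Q(0)\le2\eta\beta P-\tfrac12\beta(1-e^{-P/4})<0
\]
for $\eta<1/20$. This contradicts $Q(0)>0$.
\eop

\bigskip

There remains the marginal case $\alpha=1$, which means $\kappa=2$ in Theorem 1 and $\kappa=1$ in Theorem 2.
Here the factor $\delta^{1-\alpha}$ in Eq.~(\ref{eq:mass}) is not small, and we use an energy balance instead.

\head{Proposition 7.}
\textit{For the loop (\ref{eq:loop}) with $\alpha=1$, there is $c>0$, independent of the admissible $F$, such that every entire solution vanishes if $\varepsilon\beta\le c$.}

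\pf
We may assume $\beta\ge1/2$, so that $\varepsilon\le2c$.
With $z$ and $\sigma$ as above,
\begin{equation}
bz''+(1+b)z'+z=-f,\qquad y=\rho*z,\qquad y'+y=\beta-j*u .
\label{eq:second}
\end{equation}

We first bound $z$ and $z'$.
Let $r_0=1/(2\beta)$. For small $c$ there is a constant $c_0>0$ with $j\ge c_0$ on $[r_0,2]$.
At a peak we have $j*u\le\beta$, and Eq.~(\ref{eq:peak}) holds with $V=\beta$.
Hence $\int_{r_0}^2w((H-\beta r)_+)dr\lesssim\beta$.
Restricting this integral to $[r_0,2r_0]$ shows that $r_0w(H)\lesssim\beta$.

Suppose that the mass of $u$ in a unit interval reaches $2\beta/c_0$ at a time $t_1$.
Then $y'+y\le-\beta$ from $t_1+r_0$ to the end of the interval, so $y(t_1+r_0+r)\le(H-\beta r)_+$ there.
Every unit interval thus carries a mass $\lesssim\beta$.
It follows that $G*u\lesssim\beta$, and hence that $|\sigma|,|z|,|z'|,|y'|\lesssim\beta$.

Let $\langle\cdot\rangle$ be the average under a translation invariant probability measure on the compact set of limits of $y(t+\cdot)$ as $t\to-\infty$.
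Let $\|\cdot\|$ be the corresponding $L^2$ norm.
Time derivatives average to zero; in particular $\langle fy'\rangle=0$. Moreover,
\[
\|z-y\|\lesssim\varepsilon\|z'\|,\qquad\|z'-y'\|\lesssim\varepsilon\|z''\|,\qquad\|y'\|\le\|z'\|.
\]

Multiply the first of Eqs.~(\ref{eq:second}) by $z$ and use $fy\ge0$.
This gives $\|z\|^2\lesssim\|z'\|^2+\varepsilon\|f\|\|z'\|$, and hence $\|f\|\lesssim\|z''\|+\|z'\|$.
Multiply it by $z''$ and use $0\le w'(y)\le f+2\beta$. This gives
\begin{align*}
b\|z''\|^2-\|z'\|^2=\langle w'(y)y'z'\rangle
&\le2\beta\|z'\|^2+\langle fz'^2\rangle+\tfrac12\langle f(y'^2-z'^2)\rangle\\
&\lesssim\beta\|z'\|^2+\varepsilon\beta\|f\|\|z''\|,
\end{align*}
because $\langle fz'^2\rangle=-\langle((1+b)z'+z)z'^2\rangle$.
For small $c$ we obtain $\|z''\|^2\lesssim\beta\|z'\|^2$.
Finally, multiplying by $z'$ gives
\[
(1+b)\|z'\|^2=-\langle f(z'-y')\rangle\lesssim\varepsilon\|f\|\|z''\|\lesssim\varepsilon\beta\|z'\|^2 .
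\]
So $\|z'\|=0$ for small $c$.
Thus $y(t_i+\cdot)\to0$ locally uniformly along some sequence $t_i\to-\infty$.

The contribution to $k*f$ from the times before $t_i$ then tends to zero uniformly on $[t_i,\infty)$.
By Eq.~(\ref{eq:linear}), $\beta<\beta_L$ for small $c$, so $1+\beta\hat k$ has no zero in the closed right half plane.
By the Paley--Wiener theorem~\cite{gripenberg}, $\beta k$ has an integrable resolvent.
As $f-\beta y=o(y)$, it follows that $\sup_{t\ge t_i}|y|\to0$, that is, $y\equiv0$.
\eop

\smallskip\noindent\textit{Proof of Theorem 3.}
Let $d=0$.
For $\varepsilon\beta\ge1$ and fixed $a,\eta$, both $\beta^{\alpha-1}E(\varepsilon\beta)$ and $1/[\beta^2\hat k((1-\eta)a\beta)]$ are of order $\varepsilon^n\beta^{n+\alpha-1}\asymp(\beta/\beta_R)^{n+\alpha-1}$.
Proposition 6 gives convergence below a small multiple of $\min\{\beta_L,\beta_R\}$.
Proposition 5 gives oscillation, at a strong bias, for every $\beta$ above a large multiple of $\beta_R$.
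Together with $\beta_G\le\beta_L$, this is the claim.

Let $d>0$. Then $\varepsilon^p\beta_R\to0$.
If $1/\varepsilon\le\beta\le(1-\eta)\beta_R$, Eq.~(\ref{eq:betaR}) gives
\[
\beta^{\alpha-1}E(\varepsilon\beta)\le\varepsilon^{(1-\alpha)\eta+o(1)}\to0 .
\]
So Proposition 6 applies to all $\beta\le(1-\eta)\beta_R$.
If $\beta\ge(1+\eta)\max\{1,b\}\beta_R$, choose $a<\min\{1,1/b\}$ and $\eta'>0$, depending only on $\eta$ and $b$, such that $\lambda=(1-\eta')a\beta\ge(1+\eta/2)\beta_R$.
Then
\[
\beta^2\hat k(\lambda)\lesssim\lambda^{1-\alpha}e^{-d\varepsilon\lambda}\le\varepsilon^{(1-\alpha)\eta/2+o(1)}\to0,
\]
uniformly in such $\beta$, and Proposition 5 applies.
\eop

\smallskip\noindent\textit{Proof of Theorems 1 and 2.}
The case $\kappa\le1$, $\ell=0$ was settled after Lemma 4.
For $\kappa>2$ in Theorem 1 and $\kappa>1$ in Theorem 2, the slow stages alone reach the phase lag $\pi$.
So $\beta_L$ stays bounded, while $\beta_G\ge1/2$.
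The marginal cases follow from Eq.~(\ref{eq:linear}) and Proposition 7.
The other cases follow from Theorem 3 and its proof, with Eqs.~(\ref{eq:linear}) and (\ref{eq:betaR}).
In Theorem 1 we have $\beta_R\asymp(T/\tau)^{1/(\kappa-1)}$, and $1/(\kappa-1)<\kappa$ exactly when $\kappa>(1+\sqrt5)/2$.
The bounds on the period follow from $L\ge1$.
\eop

\bigskip

We have shown that the protection given by dispersed delays is limited by two thresholds: the familiar one on the imaginary axis, and the burst threshold (\ref{eq:real}) on the real axis.
For $1<\kappa<2$, the mean delay needed to remove oscillation at a large gain $\beta$, for every stimulus, grows like $\tau\beta^{\max\{1/\kappa,\,\kappa-1\}}$.
In the presence of a small lag, dispersing the delays more than exponentially improves the linear boundary by a power of $\tau/\ell$, but the global boundary only by a logarithm.
The oscillation that then appears has a period of at least $\tau$, however short the lag.

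These results concern the macroscopic equation, and the hidden oscillations constructed here require a strong bias.
We have not shown that the periodic orbit is unique or attracting, nor decided whether $\beta_G=\beta_L$ in the cases where the two are finite and of the same order.
For noisy integrate-and-fire networks, global convergence has recently been proved under instantaneous inhibition~\cite{bhattacharya}.
It would be interesting to know whether delayed inhibition in such networks has a burst threshold of its own.

\end{document}
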